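# Stochastic Low-Rank Bandits and Heilbronn's Triangle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic low-rank bandit, an agent plays $d$ rows and $d$ columns of a noisy $K\times L$ hott topics matrix of rank $d$, and earns the best entry where they meet. The known regret bound grows with the horizon and depends on the determinants of the latent factors. We show how far it can be improved. At rank three, the minimax regret over instances whose squared determinants are all at least $c$ is $h(\Theta(\min\{K,L\}))/c$ up to logarithmic factors, where $h$ is the function in Heilbronn's triangle problem. At every fixed rank $d\ge2$, we find the minimax regret of square problems, up to logarithmic factors, in terms of the gap, the maximum volume, and the average volume. One parameter-free algorithm attains all of our upper bounds, and its regret does not grow with the horizon.

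## 1 Introduction

We ask what it must cost to find the largest entry of a noisy low-rank matrix. An advertiser who matches $K$ products with $L$ audiences hopes to pay for $K+L$ unknowns rather than $KL$. Kveton et al. [12] formalized this hope as the *stochastic low-rank bandit*. For fixed rank, they bounded the $n$-step regret of their algorithm `LowRankElim` by

$$O\!\left(\frac{(K+L)\log((K+L)n)}{c_{\max}\,c_{\min}^2\,\Delta_{\min}}\right).\tag{1}$$

Here $c_{\min}$ and $c_{\max}$ measure the smallest and largest volumes spanned by latent factors, and $\Delta_{\min}$ is a gap between volumes. They also outlined a variant with an average volume $\bar c$ in place of $c_{\min}$. We know of no lower bound in this model for $d\ge2$.

Our starting point is that $c_{\min}$ cannot be a constant. Keeping all determinants of $K$ bounded vectors large is Heilbronn's problem. We show that this problem limits every algorithm, and is more than a feature of one analysis.

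This paper has three contributions. First, we prove that at rank three the minimax regret under $c_{\min}\ge c$ is Heilbronn's triangle function divided by $c$, up to logarithmic factors and a constant factor in its argument (Theorem 2). At every rank $d\ge2$, Heilbronn's function also determines when a bound on $c_{\min}$ guarantees nearly linear regret (Theorem 4). Second, for $K=L$ and every $d\ge2$, we prove that the minimax regret in the other three parameters is

$$\frac{K}{\sqrt{c_{\max}}\,\Delta_{\min}}+\min\left\{\frac K{\bar c},\frac{K^2}{c_{\max}}\right\}$$

up to logarithmic factors (Theorem 3). Third, we design an algorithm, `HoldElim`, that attains these rates without knowing the parameters and with no dependence on $n$ (Theorem 1).

We write $[n]=\{1,\dots,n\}$, $\mathcal S_d=\{v\in[0,1]^d:\|v\|_1\le1\}$, and $\mathcal S_{m,d}$ for the $m\times d$ matrices with rows in $\mathcal S_d$. Submatrices are $M(I,J)$, $M(I,:)$, and $M(:,J)$. The largest absolute entry of $M$ is $\|M\|_\infty$, and its smallest singular value is $\sigma_{\min}(M)$. The rank $d\ge2$ is fixed and $K,L\ge2d$. The letter $C$ denotes a large constant that may change between uses. It depends only on $d$, as do the constants in $\lesssim$, $\asymp$, and $O(\cdot)$.

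## 2 Setting

We use the model of [12]. The mean reward matrix $\bar R=UV^{\mathsf T}$ has rank $d$, with $U\in\mathcal S_{K,d}$ and $V\in\mathcal S_{L,d}$. Reward matrices in $[0,1]^{K\times L}$ with mean $\bar R$ are drawn i.i.d. over time.

An *arm* $(I,J)$ consists of $d$ rows and $d$ columns. An agent that plays it observes the rewards in $I\times J$ and earns the one with the largest mean. The *loss* of entry $(i,j)$ is $\max\bar R-\bar R(i,j)$, and the loss of an arm is the smallest loss of its entries. The regret $\mathcal R(n)$ is the expected total loss in $n$ steps. The minimax regret of a class of instances is

$$\mathcal R^*=\sup_n\ \inf_{\text{agents}}\ \sup_{\text{instances}}\mathcal R(n).$$

### 2.1 Hott Topics

The hott topics assumption says that there are $d$ *base rows* $I^*$ and $d$ *base columns* $J^*$ such that

$$U=Z\,U(I^*,:),\qquad V=W\,V(J^*,:),\qquad Z\in\mathcal S_{K,d},\quad W\in\mathcal S_{L,d}.$$

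Then $\bar R=ZBW^{\mathsf T}$ for $B=\bar R(I^*,J^*)$, and the arm $(I^*,J^*)$ has zero loss. Put $a=|\det U(I^*,:)|$ and $b=|\det V(J^*,:)|$. The parameters of [12] are as follows, where $I$ and $J$ range over $d$-subsets.

- The *minimum volume* $c_{\min}$ is the smallest of all $\det^2U(I,:)$ and $\det^2V(J,:)$.
- The *maximum volume* is $c_{\max}=\min\{a^2,b^2\}$.
- The *average volume* is $\bar c=\min\{\bar c_U,\bar c_V\}$, where $\bar c_U$ and $\bar c_V$ are the averages of $\det^2U(I,:)$ and $\det^2V(J,:)$.
- The *minimum gap* $\Delta_{\min}$ is the smallest of all $a^2-\det^2U(I,:)$ with $I\ne I^*$ and $b^2-\det^2V(J,:)$ with $J\neq J^*$.

We assume $\Delta_{\min}>0$. Every instance satisfies $c_{\min}\le\bar c\le c_{\max}$ and $\Delta_{\min}\le c_{\max}$.

### 2.2 Heilbronn's Problem

Let $h_d(m)$ be the largest $h$ for which some $m$ points in $[0,1]^{d-1}$ span only simplices of volume at least $h$, each simplex having $d$ of the points as vertices. Real arguments are rounded up, and $h_d(m)=1$ for integers $m<d$. The function is non-increasing. Cutting the cube into slabs gives $h_d(m)\lesssim1/m$.

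Clearly $h_2(m)=1/(m-1)$. Finding the order of $h_3$ is Heilbronn's triangle problem, which is open. For some absolute $\eta>0$,

$$m^{-2+\eta}\lesssim h_3(m)\le m^{-7/6+o(1)},\tag{2}$$

by [15] and [5], respectively. Our theorems do not use (2).

## 3 Noise-Free Geometry

The *margin* of a non-base row $i$ is $\delta^U_i=1-\max_kZ(i,k)$. Column margins $\delta^V_j$ are defined from $W$. Margins and gaps are equivalent:

$$a^2\min_i\delta^U_i\ \le\ \min_{I\ne I^*}\big(a^2-{\det}^2U(I,:)\big)\ \le\ 2a^2\min_i\delta^U_i.\tag{3}$$

For the left side, any $I\ne I^*$ contains a non-base row $i$, and Hadamard's inequality gives $\det^2Z(I,:)\le\|Z(i,:)\|_2^2\le1-\delta_i^U$. For the right side, replacing base row $k$ by row $i$ gives the squared determinant $a^2Z(i,k)^2$.

The next lemma connects determinants to $h_d$. Its second part produces extremal configurations that contain a basis, as the hott topics assumption requires.

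**Lemma 1.** *(a) Among any $m\ge d$ vectors in $[-1,1]^d$, some $d$ have absolute determinant at most $Ch_d(m/d)$.*

*(b) For every $m\ge1$ there are $p_1,\dots,p_m\in[0,1]^{d-1}$ with the following property. For every $\alpha\in(0,1]$, any $d$ of the vectors $e_1,\dots,e_d,(1,\alpha p_1),\dots,(1,\alpha p_m)$ have absolute determinant at least $\alpha^{d-1}h_d(Cm)$.*

*Proof.* (a) The claim is trivial if a vector is zero or $\lceil m/d\rceil<d$. Otherwise, $\lceil m/d\rceil$ vectors have their largest absolute coordinate in the same position, say the first. Dividing each by that coordinate does not decrease absolute determinants. It gives vectors $(1,x)$ with $x\in[-1,1]^{d-1}$, whose absolute determinants are $(d-1)!$ times simplex volumes. One of these volumes is at most $2^{d-1}h_d(m/d)$.

(b) Take an optimal configuration of $m'=d2^dm+d$ points. Write the points in barycentric coordinates with respect to the largest simplex that they span. Its vertices become $e_1,\dots,e_d$, and all coordinates lie in $[-1,1]$ by Cramer's rule. Absolute determinants are ratios of volumes, so they are at least $h_d(m')$.

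Among the other points, some $m$ share both their sign pattern and the position of their largest absolute coordinate. Change the signs of coordinates, move that position to the front, and divide each of these vectors by its first coordinate. This proves the claim for $\alpha=1$. Multiplying by $\operatorname{diag}(1,\alpha,\dots,\alpha)$ scales determinants by $\alpha^{d-1}$, and restoring $\alpha e_k$ to $e_k$ cannot decrease their absolute values. ∎

Most of our hard instances are pairs of point sets. Fix a $d\times(d-1)$ matrix $Q$ whose columns are orthonormal and orthogonal to $\mathbf 1$. The affine map $\phi(x)=(\mathbf 1+d^{-1/2}Qx)/d$ sends $[-1,1]^{d-1}$ into $\mathcal S_d$. Row points $x_i$ and column points $y_j$ give factors $\phi(x_i)$ and $\phi(y_j)$, and

$$\bar R(i,j)=\frac1d+\frac{\langle x_i,y_j\rangle}{d^3}\in\left[\frac1{2d},\frac58\right].\tag{4}$$

The absolute determinant of $d$ factors is a fixed positive multiple of the volume spanned by their points. If the convex hull of each point set is a full-dimensional simplex, then the hott topics assumption holds, and $Z$ and $W$ list barycentric coordinates.

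## 4 Noisy Problem

Since $d\ge2$, any two entries fit in one arm. The agent can therefore *hold* a good entry while it samples any other entry, and lose no more than the loss of the held entry. Two difficulties remain. The agent does not know which rows and columns are informative. It must also improve the held entry as quickly as exploration becomes longer.

### 4.1 Algorithm `HoldElim`

The main part of `HoldElim` is a procedure `Identify` with a budget of $T\ge KL$ steps. It draws uniformly random permutations $\pi^U$ of $[K]$ and $\pi^V$ of $[L]$, and uses three operations.

*Probing.* To probe an entry at accuracy $\varepsilon<1$, play an arm that contains it and the held entry $\lceil5\varepsilon^{-2}\log T\rceil$ times. Return the average reward of the probed entry. At accuracy $\varepsilon\ge1$, return $0$ without playing.

*Fitting.* `FitRows`$(J,\varepsilon)$ sets $w_j=1$ for $j\in J$ and $w_j=\sqrt{\pi^V(j)}$ otherwise. It probes each entry $(i,j)$ at accuracy $\varepsilon w_j$, which gives a matrix $\hat X$. It returns any $d$-subset $I$ for which some $A\in\mathcal S_{K,d}$ satisfies

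$$|\hat X(i,j)-A(i,:)\hat X(I,j)|\le2\varepsilon w_j\quad\text{for all }i,j.\tag{5}$$

For each $I$, this is a linear feasibility problem. `FitColumns` is symmetric.

*Measuring.* Let $(I,J)$ be the current arm, and let some rows and columns be given. At accuracy $\varepsilon$, probe $I\times J$, the given rows over $J$, and the given columns over $I$. Call the estimates $\hat R$, and put

$$\hat M=\hat R(I,J),\qquad\hat x_i=\hat R(i,J)\hat M^{-1},\qquad\hat y_j=(\hat M^{-1}\hat R(I,j))^{\mathsf T}.$$

The pseudoinverse is used if $\hat M$ is singular.

In Algorithm 1, $\tau>0$ is a small constant that depends only on $d$. The procedure stops without output if it runs out of steps, if a fit is infeasible, or if its final sets do not form an arm.

**Algorithm 1.** `Identify`$(T)$.

1. Choose any $I$, any $J$, and any held entry. Set $\varepsilon\leftarrow1$.
2. *Search stage.*
   - Set $\varepsilon\leftarrow\varepsilon/2$.
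   - Set $I\leftarrow$ `FitRows`$(J,\varepsilon)$, then $J\leftarrow$ `FitColumns`$(I,\varepsilon)$, then $I\leftarrow$ `FitRows`$(J,\varepsilon)$.
   - Measure all rows and columns. Hold the entry of $I\times J$ with the largest estimate. Set $\sigma_0\leftarrow\sigma_{\min}(\hat M)$.
3. *Test.* Return to step 2 unless $\varepsilon\le\tau^2\sigma_0$ and all $\hat x_i,\hat y_j$ are within Euclidean distance $\tau$ of $\mathcal S_d$.
4. Freeze $I$, $J$, and $\sigma_0$. Make all rows and columns active.
5. *Elimination stage,* repeated while more than $2d$ rows and columns are active in total.
   - Set $\varepsilon\leftarrow\varepsilon/2$ and $\beta\leftarrow\varepsilon/(\tau\sigma_0)$.
   - Measure the active rows and columns. Hold the active pair that maximizes $\hat x_i\hat M\hat y_j^{\mathsf T}$.
   - Keep row $i$ active if and only if $\hat x_i(k)\ge\max_{i'\text{ active}}\hat x_{i'}(k)-2\beta$ for some $k\in[d]$. Treat columns likewise.
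6. Output the active rows and columns.

`HoldElim` runs in epochs with budgets $T_1=KL$ and $T_{\ell+1}=T_\ell^2$. Epoch $\ell$ calls `Identify`$(T_\ell)$. If the call outputs an arm, the agent plays that arm $T_\ell^6$ times and *records* its entry with the largest empirical mean. In that case, every probe in epoch $\ell+1$ holds the recorded entry instead of the entry chosen by `Identify`.

## 5 Analysis

Section 5.1 bounds the regret of `HoldElim`, and Section 5.2 proves the lower bounds. Both rely on lemmas stated in Section 5.3. Section 5.4 compares the results with (1).

### 5.1 Upper Bound

Let $\lambda_U$ and $\lambda_V$ be the smallest eigenvalues of $Z^{\mathsf T}Z/K$ and $W^{\mathsf T}W/L$, and let $\lambda=\max\{\lambda_U,\lambda_V\}$. Define

$$\Phi=\frac1{ab}\left(\sum_{i\notin I^*}\frac1{\delta_i^U}+\sum_{j\notin J^*}\frac1{\delta^V_j}+\frac{K+L}\lambda\right).$$

Since $a,b,\lambda\le1$, we have $\Phi\ge K+L$.

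**Theorem 1.** *On every instance and for every $n$, the regret of `HoldElim` satisfies $\mathcal R(n)\lesssim\Phi\log^4\Phi$.*

*Proof.* Let $\mathcal E_\ell$ be the event of Lemma 2 in epoch $\ell$. The epoch has at most $2T_\ell^6$ steps, so the failure of $\mathcal E_\ell$ contributes at most $8T_\ell^{-3}$ to its regret. On $\mathcal E_\ell$, loss arises only inside `Identify`, which takes at most $T_\ell$ steps. There are two cases.

Suppose that epoch $\ell-1$ records an entry. On $\mathcal E_{\ell-1}$, this is the empirical maximum of $T_{\ell-1}^6$ fresh plays of $(I^*,J^*)$, so its expected loss is at most $d^2T_{\ell-1}^{-3}$. This case contributes at most

$$T_\ell\,(d^2T_{\ell-1}^{-3}+4T_{\ell-1}^{-9})\lesssim T_\ell^{-1/2}.$$

Suppose instead that $\ell=1$ or that epoch $\ell-1$ records nothing. By Lemma 2(c), the loss is $O(\Phi\log^4T_\ell)$. We use this bound when $\ell=1$ or $T_{\ell-1}<C\Phi^2\log^4T_{\ell-1}$. These epochs have $\log T_\ell\lesssim\log\Phi$, and $\log T_\ell$ doubles in each epoch. So they contribute $O(\Phi\log^4\Phi)$ in total. In every other epoch, Lemma 2(b) shows that this case requires the failure of $\mathcal E_{\ell-1}$. It then contributes at most $4T_\ell T_{\ell-1}^{-9}\lesssim T_\ell^{-1/2}$.

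The claim follows from $\sum_\ell T_\ell^{-1/2}\lesssim1$. ∎

### 5.2 Lower Bounds

All hard instances below have independent Bernoulli rewards.

**Theorem 2.** *Let $d=3$, $K\ge L\ge C$, and $0<c\le h_3(CK)^2/C$. The class of instances with $c_{\min}\ge c$ satisfies*

$$\frac{h_3(CL)}{c}\ \lesssim\ \mathcal R^*\ \lesssim\ \frac{h_3(L/6)}c\,\log^5\frac1c.$$

By Lemma 1(a), the class is empty when $c>Ch_3(K/3)^2$. So the theorem covers all feasible $c$, up to the constants inside and outside $h_3$.

*Proof.* The upper bound follows from Theorem 1, Lemma 3(c), and $K\lesssim c^{-1/2}$. For the lower bound, we build four nearly identical instances of the form (4) such that no three rows are good in all four.

*Filling a triangle.* Apply Lemma 1(b) with $\alpha=1/6$, normalize the vectors to sum to one, and read them as barycentric coordinates. This fills any triangle of area $S$ with $m$ points, each with weight at least $3/4$ on a chosen vertex. Every triangle spanned by these points and the three vertices has area at least $Sh_3(C_0m)/C_0$, for a constant $C_0$. Put

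$$r=C_1\sqrt c,\qquad\rho=\frac{C_1\sqrt c}{h_3(C_0L)},\qquad\xi=r\rho,$$

where $C_1$ is a large constant. When $C$ is large enough relative to $C_0$ and $C_1$, we have $r\le h_3(C_0K)/(2C_0)$ and $r,\rho\le1/2$.

*Columns.* Take the vertices $(0,\rho)$, $(0,-\rho)$, and $(-1/2,0)$, and fill their triangle with $L-3$ points. All areas are at least $\rho h_3(C_0L)/(2C_0)=r/(2C_0)$.

*Rows.* Take $P_1=(1/2,1)$, $P_2=(1,1)$, and $P_3=(3/4,-1)$. Fill their triangle with $K-4$ points, with $P_1$ as the chosen vertex. These points satisfy $x(1)\le5/8$ and $x(2)\ge1/2$. Finally, add the interior point $P_4=P_3+(0,r)$.

A triangle without $P_4$ has area at least $r$. Replacing $P_3$ by $P_4$ changes an area by at most $r/4$. A triangle $P_3P_4x$ has area $r|x(1)-3/4|/2\ge r/16$. Hence $c_{\min}\ge c$ when $C_1$ is large.

*The four instances.* Let $R_0$ be the matrix of this configuration. Instance $k$ translates all column points by $\xi\theta_k$, where

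$$\theta_1=(-1,1),\qquad\theta_2=(1,0),\qquad\theta_3=\theta_4=(0,-1).$$

Instance $4$ also exchanges the row indices of $P_3$ and $P_4$. These changes preserve all areas and keep the points in $[-1,1]^2$. They change each inner product by at most $2\xi+r\rho=3\xi$.

Divide the row indices of $R_0$ into four groups. The group $G_1$ contains $P_1$ and the filling points, and $G_k=\{P_k\}$ for $k=2,3,4$. In instance $k$, the largest inner product of a row point $x$ with a column point is

$$\rho|x(2)|+\xi\langle x,\theta_k\rangle.$$

This gives the following values.

| Instance | Best value in $G_k$ | Upper bound outside $G_k$ |
|---|---|---|
| $k=1$ | $\rho+\xi/2$ | $\rho$ |
| $k=2$ | $\rho+\xi$ | $\rho+3\xi/4$ |
| $k=3,4$ | $\rho+\xi$ | $\rho$ |

The last line uses that the value of $P_4$ is $(1-r)(\rho+\xi)\le\rho$.

An arm has three rows, so it misses some group $G_k$. Its loss in instance $k$ is then at least $\xi/108$. Apply Lemma 4 to a uniformly random $k$, with $g=\xi/108$ and $v=\xi^2$. It gives $\mathcal R^*\gtrsim1/\xi\gtrsim h_3(C_0L)/c$. ∎

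The next theorem replaces the minimum volume by the other three parameters. Its restriction $\gamma,\Delta\le s$ loses nothing, because $\bar c$ and $\Delta_{\min}$ never exceed $c_{\max}$.

**Theorem 3.** *Let $d\ge2$, $K=L\ge C$, and $0<\gamma,\Delta\le s\le1/C$. The class of instances with $\bar c\ge\gamma$, $\Delta_{\min}\ge\Delta$, and $c_{\max}\ge s$ satisfies*

$$\Psi\lesssim\mathcal R^*\lesssim\Psi\log^4\Psi,\qquad\Psi=\frac K{\sqrt s\,\Delta}+\min\left\{\frac K\gamma,\frac{K^2}s\right\}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 3(a).

For the lower bound, write points in $\mathbb R^{d-2}\times\mathbb R$. For $0<\alpha<\rho\le1$, define a list $X(\rho,\alpha)$ of $K$ points. It contains one copy of each of the $d$ vertices

$$\text{top}=(\mathbf 1,\rho),\qquad\text{bottom}=(\mathbf 1,-\rho/2),\qquad(\mathbf 1-e_k,0)\quad(k\in[d-2]).$$

The other points are divided as evenly as possible among the $d$ *sites*

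$$(\mathbf 1,0),\qquad(\mathbf 1,\alpha),\qquad(\mathbf 1-e_k/2,0)\quad(k\in[d-2]).$$

The vertices span a simplex of volume $\asymp\rho$. The sites lie in it and have margins at least $(1-\alpha/\rho)/3$. By (3), all gaps are $\gtrsim\rho(\rho-\alpha)$. The sites span volume $\asymp\alpha$, and a constant fraction of all $d$-subsets take one point from each site. So the average squared determinant is $\gtrsim\alpha^2$.

Put $\rho=C_1\sqrt s$, $r=C_1\Delta$, and $\alpha=C_1\sqrt\gamma/4$. We choose $C_1$ large and then $C$ larger. Then $\rho,r\le1/2$ and $\alpha\le\rho/4$, and both families below belong to the class.

*First term.* The rows are $X(1,1-r)$ and the columns are $X(\rho,\rho/4)$. Randomly permute the indices of the top row and the $\asymp K$ rows at the site $(\mathbf 1,1-r)$. Let $R_0$ be the matrix in which all of these rows are at that site.

The largest inner product is $d-2+\rho$. Outside the top row, all inner products are at most $d-2+(1-r)\rho$. A fixed arm misses the top row with probability at least $1/2$. A fixed entry differs from $R_0$ with probability $O(1/K)$, and by at most $r\rho$. Lemma 4, with $g\asymp r\rho$ and $v\asymp(r\rho)^2/K$, gives

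$$\mathcal R^*\gtrsim\frac K{r\rho}\asymp\frac K{\sqrt s\,\Delta}.$$

*Second term.* The rows and the columns are both $X(\rho,\alpha)$. Independently on each side, randomly permute the indices of the top, the bottom, and the points at $(\mathbf 1,0)$. Let $R_0$ be the matrix in which all of these points are at $(\mathbf 1,0)$.

The two top points have inner product $d-2+\rho^2$. Every other pair has inner product at most $d-2+\rho^2/4$. Again, a fixed arm misses the top row with probability at least $1/2$.

A fixed entry differs from $R_0$ only if its row or column is a top or bottom point. If exactly one is, which has probability $O(1/K)$, the difference is at most $\rho\alpha$. If both are, which has probability $O(1/K^2)$, it is at most $\rho^2$. Lemma 4, with $g\asymp\rho^2$ and $v\asymp\rho^2\alpha^2/K+\rho^4/K^2$, gives

$$\mathcal R^*\gtrsim\min\left\{\frac K{\alpha^2},\frac{K^2}{\rho^2}\right\}\asymp\min\left\{\frac K\gamma,\frac{K^2}s\right\}.\qquad∎$$

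The instances in Theorem 2 have small gaps. Our last theorem shows that Heilbronn's function also matters when the gap is constant, at every rank.

**Theorem 4.** *Let $d\ge2$, $K=L\ge C$, and $0<c\le h_d(CK)^2/C$. The class of instances with $c_{\min}\ge c$ and $\Delta_{\min}\ge16^{-d}$ satisfies*

$$K\min\left\{K,\left(\frac{h_d(CK)^2}c\right)^{\frac1{d-1}}\right\}\lesssim\mathcal R^*\lesssim K\min\left\{K,\frac{h_d(K/(2d))^2}c\right\}\log^4K.$$

*Proof.* The upper bound follows from Theorem 1, Lemma 3(a,b), and $c_{\max}\ge\Delta_{\min}$.

For the lower bound, we specify the factors directly. The base factors on both sides are

$$u_1=\tfrac12e_1,\qquad u_2=\tfrac18e_1+\tfrac34e_2,\qquad u_k=\tfrac18e_1+\tfrac14e_k\quad(3\le k\le d).$$

Take $p_1,\dots,p_{K-d+1}$ from Lemma 1(b), and let $0<\alpha\le1$. The $i$-th *decoy* has coefficients $\frac14(1,\alpha p_i/d)$ in this basis. It has margin $3/4$ and lies within distance $\alpha/4$ of $e_1/8$.

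Let $R_0$ be the matrix whose factors on both sides are the decoys and all base factors except $u_2$. To draw an instance, replace one uniformly random decoy by $u_2$, independently on each side.

We have $a=b=\frac38\cdot4^{2-d}$, so (3) gives $\Delta_{\min}\ge16^{-d}$. Lemma 1(b) gives $c_{\min}\ge\alpha^{2(d-1)}h_d(CK)^2/C$. Choose $\alpha\le1$ so that this bound equals $c$. All mean rewards lie in $[1/64,37/64]$.

The factor $u_2$ has norm at least $3/4$, and all other factors have norm at most $1/2$. So every entry except the one that pairs the two copies of $u_2$ has loss at least $3/16$. A fixed arm misses that entry with probability at least $1/2$.

Every factor other than $u_2$ has second coordinate at most $\alpha/4$. So an entry changes by at most $\alpha$ when exactly one of its two factors is replaced. Both are replaced with probability $O(1/K^2)$. Lemma 4, with $g=3/16$ and $v\asymp\alpha^2/K+1/K^2$, gives $\mathcal R^*\gtrsim\min\{K/\alpha^2,K^2\}$. ∎

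### 5.3 Key Lemmas

We give the idea of each proof here and the details in the appendix.

**Lemma 2.** *Let $T\ge KL$. With probability at least $1-4T^{-9}$, a call to `Identify`$(T)$ has the following properties.*

*(a) If it outputs an arm, that arm is $(I^*,J^*)$.*

*(b) If $T\ge C\Phi^2\log^4T$, it outputs an arm.*

*(c) If it chooses its own held entries, its total loss is at most $C\Phi\log^4T$.*

*Proof idea.* The unequal accuracies in a fit detect both a few strong columns and many weak ones. A good fit on one side yields a good fit on the other. Once the test passes, each base row maximizes one coordinate that the agent can estimate. See Appendix A.

**Lemma 3.** *Every instance satisfies the following.*

*(a)* $\displaystyle\Phi\lesssim\frac{K+L}{\sqrt{c_{\max}}\,\Delta_{\min}}+\min\left\{\frac{K+L}{\sqrt{\bar c_U\bar c_V}},\frac{KL}{c_{\max}}\right\}$.

*(b)* $\bar c_U\gtrsim c_{\min}/h_d(K/(2d))^2$ *and* $\bar c_V\gtrsim c_{\min}/h_d(L/(2d))^2$.

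*(c) If $K\ge L$ and $c_{\min}>0$, then* $\Phi\lesssim h_d(L/(2d))\,(\log K)/c_{\min}$.

*Proof idea.* Part (a) follows from the Cauchy–Binet formula, and part (b) applies Lemma 1 after whitening. For part (c), a lower bound on determinants prevents rows from crowding near a base row. See Appendix B.

**Lemma 4.** *Fix $R_0\in[0,1]^{K\times L}$. Draw an instance at random from a finite family with independent Bernoulli rewards and means in $[\frac1{64d},\frac34]$. Suppose that*

*(i) $\mathbb E(\bar R(i,j)-R_0(i,j))^2\le v$ for every entry, and*

*(ii) every fixed arm has loss at least $g$ with probability at least $1/4$.*

*Then for every agent and every $n\ge1/v$, some instance in the family has $\mathcal R(n)\gtrsim g/v$.*

*Proof idea.* For about $1/v$ steps, the agent cannot tell its rewards from those of $R_0$. See Appendix C.

### 5.4 Discussion

Lemma 1(a) gives $c_{\min}\lesssim h_d(K/d)^2\lesssim K^{-2}$. So the expression in (1) is at least of order $K^5$ on every instance of rank $d\ge2$. The exponent also grows with the rank. Zakharov [18] proved that $h_d(m)\lesssim m^{6-\log(d-1)}$ for $d\ge4$, which makes (1) at least of order $K^{4\log(d-1)-23}$.

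Theorem 2 identifies the best guarantee that $c_{\min}$ alone can give at rank three. For example, take $K=L$ large and $c=K^{-4}$. The minimax regret is then $K^4h_3(\Theta(K))$ up to logarithmic factors, and (2) gives

$$K^{2+\eta}\lesssim\mathcal R^*\le K^{17/6+o(1)}.$$

Improving either exponent is equivalent to improving the corresponding exponent in Heilbronn's triangle problem.

Theorem 3 shows that the average volume is the better parameter. The variant of `LowRankElim` in [12, Section 5.3] has coefficient $K/(c_{\max}\bar c^2\Delta_{\min})$. In the optimal rate, the gap is multiplied only by $\sqrt{c_{\max}}$. The average volume appears to the first power, in a separate term. The printed definition of $\bar c$ in [12] includes an exponential, which we read as a misprint. With it, $\bar c\ge1$, and the bound fails on the instances of Theorem 4, which for small $c$ force regret of order $K^2$ in $K^2$ steps.

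Finally, Theorem 1 removes $\log n$ at every rank $d\ge2$. This uses the fact that an arm earns its best entry. The result does not cover the alternative regret in [12] that sums over all entries of an arm.

## 6 Related Work

The closest work is that of Kveton et al. [12]. We take from it the model, its parameters, and the use of determinants to recognize base rows. Our Lemma 6 is a form of their Lemma 4. Katariya et al. [10] studied rank one, where an arm is a single entry, and proved that the regret there must grow as $\log n$.

Later work mostly studies other forms of feedback. For single-entry plays and well-conditioned incoherent matrices, Stojanovic et al. [16] obtained regret nearly linear in $K+L$, polylogarithmic in $n$, and quadratic in the inverse reward gap. Jedra et al. [9] studied a contextual problem in which nature chooses the row. Baby and Pal [3] used hott topics when every row is served in each round. The lower bound of Lu et al. [14] concerns a continuous set of arms. None of these results gives a lower bound for $d\times d$ arms or in terms of latent volumes.

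Several of our tools are known. Extra observations were used to obtain bounded regret by Degenne et al. [6] and Bhaskara et al. [4]. Staged elimination and the squaring of budgets appear in Auer and Ortner [1]. The estimate $\hat x_i\hat M\hat y_j^{\mathsf T}$ is a skeleton approximation [7], and Stojanovic et al. [17] analyzed such estimates with adaptively chosen rows and columns. Lemma 5 is an $\varepsilon$-net argument [8], and Lemma 4 is a standard change of measure [13]. The largest simplex in Lemma 1 is a barycentric spanner [2].

Komlós, Pintz, and Szemerédi [11] proved $h_3(m)\gtrsim m^{-2}\log m$, and a recent preprint [15] improved this by a power of $m$. The upper bound in (2) is due to Cohen, Pohoata, and Zakharov [5]. The passage between vectors and points in Lemma 1(a) is standard; see [18, Proposition 2.2]. We prove no new bound on $h_d$. Our contribution is its equivalence with regret.

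## 7 Conclusions

We proved lower bounds for stochastic low-rank bandits and matched them up to logarithmic factors in two settings. At rank three, the optimal dependence on the minimum volume is given by Heilbronn's triangle function. At every fixed rank $d\ge2$, the optimal dependence of square problems on the gap, the maximum volume, and the average volume is explicit.

Several questions remain. The exponents in Theorem 4 agree only for $d=2$, and we have no matching form of Theorem 2 for $d\ge4$. Theorem 3 is limited to square matrices. We also treated $d$ as a constant, and both our constants and the search in (5) are at least exponential in $d$.

## A Proof of Lemma 2

At most $T$ probes play an arm, and each uses fresh rewards. By Hoeffding's inequality, each exceeds its stated accuracy with conditional probability at most $2T^{-10}$. Probes that play no arm are always accurate. We work on the event that all completed probes are accurate and that Lemma 5 holds for both permutations. Its probability is at least $1-4T^{-9}$. Put $q=\lambda^{-1/2}\log T\ge1$.

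**Step 1: the fits.** Define

$$\operatorname{err}(I)=\min_{A\in\mathcal S_{K,d}}\|\bar R-A\bar R(I,:)\|_\infty,$$

and define $\operatorname{err}(J)$ symmetrically. The pair $(I^*,Z)$ satisfies (5), so `FitRows`$(J,\varepsilon)$ finds some pair $(I,A)$. Its residual $E=\bar R-A\bar R(I,:)$ satisfies $|E(i,j)|\le4\varepsilon w_j$. We bound $E$ in two ways.

First, $E=E(:,J^*)W^{\mathsf T}$ and $w_j^2\le\pi^V(j)$. Lemma 5 with $\theta=E(i,J^*)$ gives

$$\|E\|_\infty\le\max_i\|E(i,J^*)\|_2\lesssim\varepsilon\lambda_V^{-1/2}\log T.$$

Second, write $\bar R=\bar R(:,J)A'^{\mathsf T}+F$ with $A'\in\mathcal S_{L,d}$ and $\|F\|_\infty=\operatorname{err}(J)$. Then $E=E(:,J)A'^{\mathsf T}+F-AF(I,:)$, and so

$$\|E\|_\infty\le4\varepsilon+2\operatorname{err}(J).$$

The symmetric bounds hold for `FitColumns`. By the first bound, one of the first two fits of a search stage has error $O(q\varepsilon)$. By the second, so does every later fit in that stage. Thus the stage ends with

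$$\operatorname{err}(I)+\operatorname{err}(J)\lesssim q\varepsilon.\tag{6}$$

Since $\bar R\ge0$ and the coefficients lie in $\mathcal S_d$, we have $\max\bar R\le\max\bar R(I,J)+\operatorname{err}(I)+\operatorname{err}(J)$. So the new held entry has loss $O(q\varepsilon)$.

**Step 2: coordinates.** Let $M=\bar R(I,J)=Z(I,:)BW(J,:)^{\mathsf T}$ and $\sigma=\sigma_{\min}(M)$. Then $|\sigma-\sigma_{\min}(\hat M)|\le d\varepsilon$. If $M$ is invertible, put

$$x_i=\bar R(i,J)M^{-1}=Z(i,:)Z(I,:)^{-1}.$$

Suppose that $\sigma\ge2d\varepsilon$. Then

$$(\hat x_i-x_i)\hat M=\hat R(i,J)-\bar R(i,J)+x_i(M-\hat M),$$

and the same identity holds with true and estimated quantities exchanged. Therefore

$$\|\hat x_i-x_i\|_2\lesssim\big(1+\min\{\|x_i\|_2,\|\hat x_i\|_2\}\big)\,\varepsilon/\sigma.\tag{7}$$

The same holds for columns. We also use that a $d\times d$ matrix with entries in $[0,1]$ satisfies $\sigma_{\min}\gtrsim|\det|$.

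**Step 3: what the test guarantees.** The constants in this step do not depend on $\tau$, and we fix $\tau$ small enough for all of its claims.

Suppose that the test passes. Then $\sigma_0/2\le\sigma\le2\sigma_0$ and $\sigma\ge2d\varepsilon$. By (7), every $x_i$ is within $2\tau$ of $\mathcal S_d$. The vectors $x_i$ of the base rows are the rows of $N=Z(I,:)^{-1}$. Hadamard's inequality gives $|\det N|\le(1+2\tau)^d$, so $|\det Z(I,:)|\ge1-O(\tau)$.

By Lemma 6, we can order the base rows so that $\|N-\mathrm{Id}\|_\infty\le1/4$. The same argument applies to columns. Hence $|\det M|\ge ab/2$, and $\sigma_0\gtrsim ab$. In every elimination stage, (7) shows that each measured $\hat x_i$ and $\hat y_j$ has error at most $C\varepsilon/\sigma_0\le\beta\le\tau$.

**Step 4: when the test passes.** Suppose that $q\varepsilon\le t\,ab$ for a small $t$. Let $A$ attain $\operatorname{err}(I)$. By (6), the entries of $(\mathrm{Id}-A(I^*,:)Z(I,:))B$ are $O(t\,ab)$. Since $\sigma_{\min}(B)\gtrsim ab$, we get

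$$A(I^*,:)Z(I,:)=\mathrm{Id}+O(t).$$

Now $|\det A(I^*,:)|\le1$, so $|\det Z(I,:)|\ge1-O(t)$. By Lemma 6, every $x_i$ is within $O(t)$ of $\mathcal S_d$. The same holds for columns, and so $\sigma\gtrsim ab\ge\varepsilon/t$. By (7), all $\hat x_i$ and $\hat y_j$ are within $O(t)$ of $\mathcal S_d$. Also $\sigma_0\gtrsim\varepsilon/t$.

So the test passes when $t$ is a small enough constant. It follows that every search stage, and the first elimination stage, has $\varepsilon\gtrsim ab/q$.

**Step 5: elimination.** For every row $i$ and coordinate $k$, we have $x_i(k)\le Z(i,k)N(k,k)+(1-Z(i,k))/4$. Therefore

$$N(k,k)-x_i(k)\ge\frac{1-Z(i,k)}2.$$

Base row $k$ maximizes coordinate $k$, with value $N(k,k)$, so it is never eliminated. A non-base row $i$ is eliminated once $4\beta<\delta^U_i/2$. After the first elimination stage, it can therefore be active only in stages with $\varepsilon\gtrsim ab\,\delta_i^U$. The same holds for columns. This proves (a).

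The vectors $x_i$ and $\hat y_j$ have bounded norms. So

$$\hat x_i\hat M\hat y_j^{\mathsf T}=\hat R(i,J)\hat y_j^{\mathsf T}=x_i\hat M\hat y_j^{\mathsf T}+O(\varepsilon)=x_i\hat R(I,j)+O(\varepsilon)=\bar R(i,j)+O(\varepsilon).$$

A maximum entry lies in $I^*\times J^*$ and is active. Hence the entry chosen in an elimination stage has loss $O(\varepsilon)$.

**Step 6: length and loss.** In a fit, $\sum_jw_j^{-2}\lesssim\log T$. So a search stage, or the first elimination stage, takes $O((K+L)\varepsilon^{-2}\log^2T)$ steps. When `Identify` chooses its held entries, each of these steps has loss $O(q\varepsilon)$. This follows from Step 1 applied to the previous stage, and it is trivial in the first stage. Summing over dyadic $\varepsilon\gtrsim ab/q$ gives

$$\text{length}\lesssim\frac{(K+L)\log^4T}{\lambda(ab)^2},\qquad\text{loss}\lesssim\frac{(K+L)\log^4T}{\lambda ab}.$$

Every later stage has at least one active non-base row or column. It takes $O(\varepsilon^{-2}\log T)$ steps for each of them, and each step has loss $O(\varepsilon)$. By Step 5, a row or column with margin $\delta$ accounts for total length $O((ab\delta)^{-2}\log T)$ and total loss $O((ab\delta)^{-1}\log T)$.

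Thus the whole call has length $O(\Phi^2\log^4T)$ and loss $O(\Phi\log^4T)$. This proves (b) and (c). ∎

## B Proof of Lemma 3

(a) By (3), $\delta_i^U\ge\Delta_{\min}/(2a^2)$. Since $a\le1$ and $b\ge\sqrt{c_{\max}}$,

$$\frac1{ab}\sum_i\frac1{\delta^U_i}\le\frac{2Ka}{b\,\Delta_{\min}}\le\frac{2K}{\sqrt{c_{\max}}\,\Delta_{\min}}.$$

The column sum is bounded in the same way.

All eigenvalues of $Z^{\mathsf T}Z/K$ are at most $1$. By the Cauchy–Binet formula,

$$\lambda_U\ge\det(Z^{\mathsf T}Z/K)=K^{-d}\binom Kd\frac{\bar c_U}{a^2}\gtrsim\frac{\bar c_U}{a^2}.$$

Likewise $\lambda_V\gtrsim\bar c_V/b^2$, and so $ab\lambda\ge ab\sqrt{\lambda_U\lambda_V}\gtrsim\sqrt{\bar c_U\bar c_V}$. Moreover, $Z$ and $W$ contain identity submatrices, so $\lambda\ge1/\min\{K,L\}$. Together with $ab\ge c_{\max}$, this gives $(K+L)/(ab\lambda)\le2KL/c_{\max}$.

(b) Let $\Gamma=U^{\mathsf T}U/K$. The rows of $U\Gamma^{-1/2}$ have mean squared norm $d$, so at least $K/2$ of them have norm at most $\sqrt{2d}$. By Lemma 1(a), some $d$ of these have absolute determinant $O(h_d(K/(2d)))$. Therefore $c_{\min}\lesssim h_d(K/(2d))^2\det\Gamma$. The Cauchy–Binet formula gives $\det\Gamma\le\bar c_U$. The argument for columns is the same.

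(c) Write $c=c_{\min}$. Divide the non-base rows of $Z$ into $d$ groups by the position $k$ of a largest coordinate. Fix a group, and fix any $l\ne k$. Let $z$ and $z'$ be two rows taken from the group together with $e_k$. Completing them with the base rows other than $k$ and $l$ shows that

$$|z_kz'_l-z_lz'_k|\ge\sqrt c/a.$$

So the ratios $z_l/z_k$ in the group are at least $\sqrt c/a$ apart from each other and from $0$. A row with margin $\delta$ has ratio at most $\min\{1,\delta/(1-\delta)\}\le2\delta$. Thus the $m$-th smallest margin in the group is at least $m\sqrt c/(2a)$, and

$$\sum_i\frac1{\delta_i^U}\lesssim\frac{a\log K}{\sqrt c}.$$

Lemma 1(a) applied to $W$ gives $\sqrt c\lesssim b\,h_d(L/d)$. So the row sum contributes $O(h_d(L/d)(\log K)/c)$ to $\Phi$. By symmetry, the column sum contributes $O(h_d(K/d)(\log L)/c)$, which is no larger. Finally, the proof of (a) and part (b) give

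$$\frac{K+L}{ab\lambda}\lesssim\frac{K\,h_d(K/(2d))\,h_d(L/(2d))}c\lesssim\frac{h_d(L/(2d))}c.\qquad∎$$

## C Proof of Lemma 4

Fix a step $t$. Let $\mathbb P$ be the joint law of the instance, the history before step $t$, and the arm played at step $t$. Let $\mathbb P_0$ be the corresponding law when the instance is drawn in the same way but the rewards are Bernoulli with means $R_0$.

Under $\mathbb P_0$, the arms are independent of the instance. By (ii), the arm at step $t$ has loss at least $g$ in the drawn instance with $\mathbb P_0$-probability at least $1/4$.

The divergence between Bernoulli means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Each step reveals $d^2$ independent rewards. The chain rule, the independence under $\mathbb P_0$, and (i) give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le256\,d^3(t-1)v.$$

By Pinsker's inequality, the total variation distance is at most $1/8$ whenever $t-1\le1/(Cv)$. So each of the first $\lceil1/(Cv)\rceil$ steps has expected loss at least $g/8$ under $\mathbb P$. Some instance in the family has at least the average regret. ∎

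## D Technical Lemmas

**Lemma 5.** *Let $\pi$ be a uniformly random permutation of $[L]$, and let $T\ge KL$. With probability at least $1-T^{-9}$, every $\theta\in\mathbb R^d$ satisfies*

$$\lambda_V\|\theta\|_2^2\lesssim\log^2T\cdot\max_j\frac{\langle W(j,:),\theta\rangle^2}{\pi(j)}.$$

*The analogous statement holds for $Z$ and $\lambda_U$.*

*Proof.* Consider the sets $\{j:|\langle W(j,:),\theta\rangle|\ge t\}$ for $\theta\in\mathbb R^d$ and $t>0$. By scaling, we may take $t=1$. The set is then constant on each face of an arrangement of at most $2L$ hyperplanes in $\mathbb R^d$. So there are $O(L^d)$ such sets.

A fixed set of size $k$ avoids the first $m$ positions of $\pi$ with probability at most $e^{-km/L}$. By a union bound, with probability at least $1-T^{-9}$, each of these sets of size $k\ge1$ contains an index $j$ with $\pi(j)\le CL(\log T)/k$.

Fix $\theta$, and let $\mu$ be the maximum in the statement. Let $t_k$ be the $k$-th largest of the numbers $|\langle W(j,:),\theta\rangle|$. If $t_k>0$, the set at level $t_k$ has at least $k$ elements, and so $t_k^2\le\mu\,CL(\log T)/k$. Therefore

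$$\lambda_V\|\theta\|_2^2\le\frac1L\sum_{k=1}^Lt_k^2\lesssim\mu\log^2T.\qquad∎$$

**Lemma 6.** *Let $Y\in\mathcal S_{d,d}$ satisfy $|\det Y|\ge1-t$, where $0\le t\le1/C$. Then some permutation matrix $P$ satisfies $\|Y-P\|_\infty\lesssim t$ and $\|Y^{-1}-P^{-1}\|_\infty\lesssim t$.*

*Proof.* By Hadamard's inequality, each row $y$ satisfies $\max_ky_k\ge\|y\|_2^2\ge\det^2Y\ge1-2t$. So each row is within $O(t)$ of a standard basis vector. These basis vectors are distinct, because otherwise $|\det Y|=O(t)$. This gives $P$. The bound on the inverse follows from the Neumann series. ∎
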